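\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[sc]{mathpazo}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\G}{\mathcal G}
\newcommand{\F}{\mathbb F}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\uf}{\mathfrak{uf}}
\newcommand{\gen}{\mathsf{gen}}
\DeclareMathOperator{\fld}{fld}
\DeclareMathOperator{\reg}{reg}
\DeclareMathOperator{\IP}{IP}
\DeclareMathOperator{\sect}{sec}
\DeclareMathOperator{\poly}{poly}

\title{When Will AI Trade? A Computational No-Trade Theorem\\ for Programs of Equal Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

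\begin{document}
\maketitle

\begin{abstract}
Li and Deng asked whether computational limits alone can make agents with common beliefs trade, in the sense of failing to reach a pure approximate Nash equilibrium. They measured power by the period of an action sequence, and left open the case of many agents and the general effect of under-utilizing power. We answer both questions when power is measured by program size. Each agent runs a deterministic, history-independent program of at most $m$ bits on a universal finite-memory architecture, and may relabel its outputs for free. For every finite game and any number of agents, the equilibrium outcomes as $m\to\infty$ are exactly the correlated equilibria in which no player would gain by seeing another player's recommendation instead of her own. A linear program therefore decides whether the agents trade. These outcomes persist when sizes differ by $m^{o(1)}$ bits. Two identical agents avoid trade only if the game has a pure equilibrium, whereas three or more avoid it in almost every large game with independent uniform payoffs. The proof uses no cryptographic assumption.
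\end{abstract}

\section{Introduction}

The no-trade theorem says that rational agents with a common prior do not trade on private information~\cite{MS}. Li and Deng~\cite{LD} asked what remains of this conclusion for AI agents, whose limits are computational. In their unfolding game, each agent commits to an infinite action sequence and receives its long-run average payoff. They read a Nash equilibrium as a ``no-trade'' state and the absence of one as trade, and we adopt this reading.

Their results concern two agents whose power is the period of their sequences. If the periods are prescribed, almost identical and unequal, every game has an equilibrium. If they are equal, some games have none. If agents may shorten their periods, Matching Pennies has none. Li and Deng ask what happens with more agents, and what under-utilization does in general games.

We study these questions with a different measure of power. A deployed language model is a fixed file of weights run on a general-purpose machine, and its size is the length of that file. We therefore let an agent choose any finite-memory program of at most $m$ bits. Shorter programs are allowed, so under-utilization is built in.

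Agents of equal size always have one kind of deviation available. An agent can drop her own program, run an opponent's, and respond to its output. We call this \emph{imitation}. Our central finding is that, for existence of equilibrium and for its outcomes, no other deviation matters. On any universal architecture with free relabeling of outputs, as $m\to\infty$:
\begin{enumerate}
\item The equilibrium outcomes of \textbf{identical} agents are exactly the distributions against which imitation is unprofitable. They form a polytope of correlated equilibria, and the least achievable regret converges to the value of a linear program (Theorem~\ref{thm:main}).
\item All these outcomes survive when sizes \textbf{differ by $m^{o(1)}$ bits} (Theorem~\ref{thm:corr}). Among such agents, exact homogeneity is thus the case most prone to trade, in every game.
\item \textbf{Two} identical agents reach an equilibrium if and only if the game has a pure one. In large games with independent uniform payoffs, this fails with probability tending to $1/\mathrm e$. \textbf{Three or more} reach a nearly efficient equilibrium with probability tending to one (Theorems~\ref{thm:two} and~\ref{thm:random}).
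\end{enumerate}

The difficulty is to construct the equilibria. The programs must correlate their actions without a mediator, communication or observation of play. They also cannot keep a secret, since a deviation may depend on the full text of every program. A short shared seed could simply be copied. We show that any joint distribution can nevertheless be approximately generated so that a program of the same size does no better than an observer of a single action per round (Theorem~\ref{thm:core}).

The closest earlier work besides~\cite{LD} is Hu's theory of unpredictable pure strategies, which treats two-player zero-sum games whose players hold different oracles~\cite{Hu}. Our agents share one architecture. Counting a player's strategies is a standard way to limit her power~\cite{BP,NO}. Correlation among bounded players has been obtained from observed histories~\cite{BN,Peretz} and from cryptographic communication~\cite{DHR}. Pseudorandom correlation functions~\cite{Boyle} expand correlated keys under hardness assumptions, against adversaries who do not know all the keys. Our deviator knows everything but can store little, as in Maurer's bounded-storage model~\cite{Maurer}. Robustness to the exposure of other players' actions is studied for large games in~\cite{GR}. To our knowledge, neither the characterization nor Theorem~\ref{thm:core} was known.

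\section{Unfolding Games with Programs: A Model for Agents of Bounded Size}

\subsection{From Action Sequences to Joint Outcomes}

Let $\G$ be a game with $k\ge2$ players, finite action sets $S_i$, and payoffs $u_i:S\to[0,1]$, where $S=\prod_iS_i$. A sequence is \emph{eventually repeated} if it is periodic after a finite prefix.

\begin{definition}[Folding and payoffs]
Let $s=(s_1,\dots,s_k)$ be a profile of eventually repeated action sequences. Its \textbf{folding} $\fld(s)\in\Delta(S)$ gives the long-run frequency of each action profile. Player $i$'s payoff is $u_i^\uf(s)=\E_{a\sim\fld(s)}u_i(a)$.
\end{definition}

The payoffs are those of~\cite{LD}. We fold the players' sequences jointly in order to record their correlation.

\subsection{Defining Rationality as Program Size}

Fix a finite set $\Sigma$ of \emph{tokens} containing every $S_i$. An \textbf{architecture} $U$ is a partial map from binary strings, called programs, to eventually repeated token sequences. We only require that it can run efficient algorithms without wasting many bits.

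\begin{definition}[Universal architecture]
A \textbf{generator} consists of positive integers $T(\ell)$, computable in binary in time $\poly(\ell)$, and a polynomial-time algorithm $\gen$ that maps a \textbf{key} $x\in\{0,1\}^\ell$ and an integer $0\le t<T(\ell)$ to a token. Write $\gen[x]$ for the sequence $(\gen(x,t\bmod T(\ell)))_{t\ge0}$.

The architecture $U$ is \textbf{universal} if for every generator there is a function $c(\ell)\le\ell^{o(1)}$ with the following property. For all large $\ell$ and all $x\in\{0,1\}^\ell$, some program $p$ with $|p|\le\ell+c(\ell)$ has $U(p)=\gen[x]$. It has \textbf{constant overhead} if $c$ can always be taken bounded.
\end{definition}

A universal Turing machine restricted to finite-memory programs is an example with constant overhead; see Appendix~\ref{app:U}. Throughout, $U$ is an arbitrary universal architecture.

\begin{definition}[Rationality level]
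Player $i$ has \textbf{rationality level} $m_i$ if her strategy space is
\[
A_i(m_i)=\{\phi\circ U(p):\ |p|\le m_i,\ U(p)\text{ is defined},\ \phi:\Sigma\to S_i\}.
\]
\end{definition}

The decoder $\phi$ turns tokens into actions round by round. It is free, just as relabeling a sequence does not increase its period in~\cite{LD}. Note that
\begin{equation}\label{eq:count}
|A_i(m_i)|\le|\Sigma|^{|\Sigma|}\,2^{m_i+1}.
\end{equation}

\section{Almost-Rational Programs and the Conditions for Trade}

\subsection{Identical and Close Rationality}

Agents are \emph{almost rational} if their levels are sequences $m_i(n)\to\infty$. All statements concern large stages $n$, at which the strategy spaces are nonempty.

\begin{definition}[Identical and close levels]
Let $m(n)=\min_im_i(n)$. The levels are \textbf{identical} if $m_i(n)=m(n)$ for all $i$ and $n$. They are \textbf{close} if $\max_im_i(n)-m(n)\le m(n)^{o(1)}$.
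\end{definition}

\begin{definition}[Nash equilibrium and outcome]
The \textbf{regret} of a profile $s\in\prod_iA_i(m_i)$ is
\[
\reg(s)=\max_i\max_{s_i'\in A_i(m_i)}\bigl(u_i^\uf(s_i',s_{-i})-u_i^\uf(s)\bigr).
\]
A \textbf{Nash equilibrium} of almost rational agents is a sequence of profiles $s^{(n)}$, feasible at stage $n$, with $\reg(s^{(n)})\to0$. If also $\fld(s^{(n)})\to\mu$, then $\mu$ is an \textbf{equilibrium outcome}.
\end{definition}

This is the equilibrium notion of~\cite{LD}, applied to our strategy spaces.

\subsection{Imitation-Proof Equilibria}

\begin{definition}[Imitation-proof equilibrium]
For $\mu\in\Delta(S)$, the gain of player $i$ from \textbf{imitating} player $j$ is
\[
\rho_{ij}(\mu)=\max_{\phi:S_j\to S_i}\ \E_{a\sim\mu}\bigl[u_i(\phi(a_j),a_{-i})-u_i(a)\bigr].
\]
Let $\rho(\mu)=\max_{i,j}\rho_{ij}(\mu)\ge0$ and $\lambda(\G)=\min_\mu\rho(\mu)$. We call $\mu$ \textbf{imitation-proof} if $\rho(\mu)=0$, and write $\IP(\G)$ for the set of such $\mu$.
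\end{definition}

The constraints with $j=i$ define correlated equilibrium~\cite{Aumann}. The others say that no player would swap her recommendation for a look at someone else's. Since
\begin{equation}\label{eq:LP}
\rho_{ij}(\mu)=\sum_{b\in S_j}\ \max_{y\in S_i}\ \sum_{a:\,a_j=b}\mu(a)\bigl(u_i(y,a_{-i})-u_i(a)\bigr),
\end{equation}
the set $\IP(\G)$ is a possibly empty polytope. The number $\lambda(\G)$ is the value of a linear program of size polynomial in the payoff table.

\begin{lemma}\label{lem:imitate}
If $m_j\le m_i$, then every feasible profile $s$ has $\reg(s)\ge\rho_{ij}(\fld(s))$.
\end{lemma}
\begin{proof}
Write $s_j=\psi\circ U(p)$ with $|p|\le m_j$. For every $\phi:S_j\to S_i$, the sequence $\phi\circ s_j=(\phi\circ\psi)\circ U(p)$ lies in $A_i(m_i)$.
\end{proof}

\subsection{Main Result: Imitation as the Only Driver of Trade}

\begin{theorem}\label{thm:main}
Consider a finite game $\G$ with $k\ge2$ almost rational players who have identical levels on a universal architecture. The following statements are equivalent:
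\begin{enumerate}
\item The players can reach a Nash equilibrium.
\item The game has an imitation-proof equilibrium, that is, $\lambda(\G)=0$.
\end{enumerate}
Moreover, the set of equilibrium outcomes is exactly $\IP(\G)$, and the least regret of a feasible profile converges to $\lambda(\G)$ as $n\to\infty$.
\end{theorem}

The answer does not depend on the architecture. In particular, it does not depend on how much time or memory a deviating program may use.

\subsection{Correspondence with Correlated Play in the Original Game}

Lemma~\ref{lem:imitate} gives one half of Theorem~\ref{thm:main}. The other half holds for every distribution, and it tolerates unequal sizes.

\begin{theorem}[Correspondence]\label{thm:corr}
Consider a finite game $\G$ with $k\ge2$ almost rational players who have close levels on a universal architecture. For every $\mu\in\Delta(S)$ there are feasible profiles $s^{(n)}$ with
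\[
\fld(s^{(n)})\to\mu\qquad\text{and}\qquad\limsup_{n\to\infty}\reg(s^{(n)})\le\rho(\mu).
\]
In particular, every imitation-proof equilibrium is an equilibrium outcome.
\end{theorem}

Hence slight heterogeneity never removes an outcome that identical agents can reach. Section~\ref{sec:two} shows that it can add outcomes.

\subsection{Proof Idea and Example}

Both theorems are proved in Appendix~\ref{app:orch}. Two examples show why the result is plausible and where the difficulty lies.

\subsubsection*{Case 1: The Parity Game (Independent Keys)}

Three players choose bits. Player 1 wins if the sum is even, and the other two win if it is odd. There is no pure equilibrium, but the uniform distribution is imitation-proof.

Give player $i$ a key $x_i\in\F_2^\ell$, with $\ell=(1-o(1))m$. Let the round number run through all triples $(t_1,t_2,t_3)$ of $\ell$-bit strings, and let player $i$ play $\langle x_i,t_i\rangle$. To win more than half the time, player 1 must predict $\langle x_2,t_2\rangle+\langle x_3,t_3\rangle$. As $\pm1$ sequences, these $2^{2\ell}$ targets are orthonormal. By Bessel's inequality, one deviation has correlation above $\epsilon$ with at most $1/\epsilon^2$ of them. There are only $O(2^m)$ deviations, so almost all choices of keys have small regret. A player has room for one opponent's program, but not for two.

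\subsubsection*{Case 2: The Fair Bet (Correlated Keys)}

Players 1 and 2 choose bits and are indifferent to the result. Player 3 may pass, which pays $0$, or take either side of a bet paying $\mathbf 1[a_1=a_2]-3/4$. (We omit the rescaling to $[0,1]$.) Under $\mu$, the bits are uniform and agree with probability $3/4$, and player 3 passes. Each bit alone is independent of whether they agree, so $\mu$ is imitation-proof.

Independent keys cannot produce $\mu$. The periodic agents of~\cite{LD} cannot sustain it either, when all three may use any period up to a common bound. Indeed, let players 1 and 2 have periods $p_1,p_2$. Given $t\bmod\gcd(p_1,p_2)$, their bits are independent, say with means $p$ and $q$. The best payoffs that player 3 can obtain with period $p_1$ and with period $p_2$ add up to at least the expectation of
\[
p\,|q-\tfrac34|+(1-p)\,|q-\tfrac14|+q\,|p-\tfrac34|+(1-q)\,|p-\tfrac14|.
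\]
The first two terms vanish only if $q\in\{1/4,3/4\}$, and then the last two cannot both vanish. By compactness, player 3 can always earn a fixed positive amount by betting. Theorem~\ref{thm:main} says that against suitable programs of her own size she cannot.

\paragraph{The Orchestration Technique}
Continuing the musical vocabulary of~\cite{LD}, call one player's key a \emph{part} and a compatible $k$-tuple of parts a \emph{score}. We build a library in which each part belongs to very many scores, so that scores far outnumber deviations. The incidence graph of scores and parts is locally a tree, and in each round the actions spread along it as a Markov chain. Distant scores play almost independently.

Suppose one deviation profits against many scores. Many of them are then far apart, or many branch from a common node. In the first case the deviation cannot be correlated with all of them. In the second, it can in effect only learn the state of the common node. That state reaches each score through just one of its parts, so the deviation is no better than imitation.

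\section{A Third Agent Leading to No Trade}

\subsection{Two Agents: The Value of Heterogeneity}\label{sec:two}

\begin{theorem}\label{thm:two}
Consider a finite two-player game with almost rational players on a universal architecture.
\begin{enumerate}
\item With identical levels, they can reach a Nash equilibrium if and only if $\G$ has a pure one.
\item Suppose that the overhead is constant and $m_2(n)-m_1(n)\to\infty$. Then the least regret converges to $\min_\mu\max\{\rho_{11}(\mu),\rho_{21}(\mu)\}$. They can reach a Nash equilibrium if and only if $\G$ has one in which player 1's strategy is pure.
\end{enumerate}
\end{theorem}

For Matching Pennies, let $v$ be the probability that player 1 wins. Then $\rho_{12}=1-v$, $\rho_{21}=v$ and $\rho_{11}\ge1-2v$, with equality if player 1's action is constant and $v\le1/2$. The least regret thus tends to $1/2$ for identical agents and to $1/3$ in the second case. The latter is the constant in the lower bound of~\cite{LD}. Now add a third row paying $(2/3,0)$ in both columns. Identical agents still have no equilibrium, while the unequal agents have one.

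\begin{proof}[Proof of Theorem~\ref{thm:two}]
For $i\ne j$, the number $\rho_{ij}(\mu)$ is the expected gain from best responding to the realized action of the opponent, and $\rho_{ii}\le\rho_{ij}$. So $\IP(\G)$ consists of the distributions supported on pure equilibria. Theorem~\ref{thm:main} gives the first claim.

For the second, the lower bound on regret is Lemma~\ref{lem:imitate}. For the upper bound, it suffices by continuity to treat a rational $\mu$. Choose $K\ge2$ and maps $b:\Z_K\to S_1$ and $c:S_1\times\Z_K\to S_2$ such that $(b(\beta),c(b(\beta),\beta'))$ has law $\mu$ for independent uniform $\beta,\beta'$. Let $\beta,\beta_0,\dots,\beta_\ell$ be the lowest base-$K$ digits of $t$, in this order. Player 1 plays $b(\beta)$, a fixed sequence of period $K$. Player 2, with key $x\in\{0,1\}^\ell$, plays $c(b(\beta),\beta_0+\sum_lx_l\beta_l)$. This profile $s^x$ is feasible for some $\ell=m_2-O(1)$, and its folding is $\mu$. Player 2 can gain at most $\rho_{21}(\mu)$.

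Put $w(y,a)=u_1(y,a_2)-u_1(a)$ and $h_x(y)=w(y,s^x(t))-\E_\mu[w(y,a)\mid a_1=b(\beta)]$. Given $\beta$, any two distinct keys produce independent actions. For each $y$, the functions $h_x(y)$ of $t$ are therefore orthogonal, and they are bounded by $2$. Let $\bar h(y)$ be their average over any $M$ keys. The average gain of a deviation of player 1 against these keys is at most
\[
\rho_{11}(\mu)+\Bigl(\sum_y\E\,\bar h(y)^2\Bigr)^{1/2}\le\rho_{11}(\mu)+2\sqrt{|S_1|/M}.
\]
So each deviation exceeds this bound against fewer than $M$ keys. By~\eqref{eq:count}, $2^\ell/|A_1(m_1)|\to\infty$, so for large $n$ some key holds every deviation to the bound. As $M$ is arbitrary, the limit follows.

Finally, $\rho_{11}(\mu)=\rho_{21}(\mu)=0$ says exactly that $(a_1,\mu(\cdot\mid a_1))$ is a Nash equilibrium of $\G$ for every $a_1$ of positive probability.
\end{proof}

\subsection{Three or More Agents: The Return of Equilibria}

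\begin{theorem}\label{thm:random}
Fix $k$ and $\delta\in(0,1)$. Give each player $N$ actions, and draw all payoffs independently and uniformly from $[0,1]$. Let the game be played by almost rational agents with identical levels on a universal architecture. As $N\to\infty$:
\begin{enumerate}
\item If $k=2$, the probability that they can reach a Nash equilibrium tends to $1-1/\mathrm e$.
\item If $k\ge3$, with probability tending to one there is an equilibrium outcome that pays every player at least $1-\delta$.
\end{enumerate}
\end{theorem}

\begin{proof}
The probability that a two-player game of this kind has a pure equilibrium tends to $1-1/\mathrm e$~\cite{GGN}. With Theorem~\ref{thm:two}, this gives the first claim.

Let $k\ge3$, and let $W$ be the set of profiles paying everyone at least $1-\delta$. It is nonempty with probability tending to one. By~\eqref{eq:LP}, the uniform distribution on $W$ is imitation-proof if, for all $i$, $j$, $b\in S_j$ and $y\in S_i$,
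\[
Q=\sum_{a:\,a_j=b}\mathbf 1_W(a)\bigl(u_i(y,a_{-i})-u_i(a)\bigr)\le0.
\]
A term with $a_i=y$ is zero. Every other term has mean $-c$, where $c=\delta^k(1-\delta)/2$. Group the terms by $a_{-i}$; different groups are independent. If $j=i$ and $y\ne b$, there are $N^{k-1}$ groups, each in $[-1,1]$ with mean $-c$. If $j\ne i$, there are $N^{k-2}$ groups, each in $[-N,N]$ with mean $-(N-1)c$. In both cases Hoeffding's inequality gives $\Pr[Q>0]\le\exp(-c^2N^{k-2}/8)$ for $N\ge2$. Take a union bound over the $k^2N^2$ choices and apply Theorem~\ref{thm:main}.
\end{proof}

\section{Discussion}

Within the model, the results have three implications.
\begin{enumerate}
\item \textbf{Homogeneity drives trade through imitation.} Identical agents fail to reach an equilibrium exactly when every joint distribution lets someone profit by running a copy of a program already in use. A designer can test this from the payoff table.
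\item \textbf{Two-agent markets are exceptional.} With two identical agents, one imitation reveals everything that the deviator faces. With three it need not, and in large random games equilibria almost always exist.
\item \textbf{Coordination can be stored in the programs.} Jointly chosen programs can sustain any imitation-proof correlated equilibrium without communicating or observing each other. Even a rival of the same size who has read all the programs gains only a vanishing amount by deviating.
\end{enumerate}

Several questions remain.
\begin{enumerate}
\item \textbf{Larger differences in size.} For three or more unequal agents we do not determine the full set of outcomes. We also do not prove Theorem~\ref{thm:corr} for differences as large as $o(m)$ bits. How does the answer change as the gaps grow?
\item \textbf{Other resources and adaptive play.} Our theorems concern program size and history-independent play, and Case 2 shows that measuring power by period gives different outcomes. What is the answer for circuit size, or for programs that observe the history?
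\item \textbf{Rates.} At fixed accuracy our generators run in polynomial time, but with a very large exponent. How large must the programs be to come within $\epsilon$ of the limit?
\end{enumerate}

\appendix
\section{Universal Architectures and Computational Agents}\label{app:U}

Enumerate the Turing machines with an output stream over $\Sigma$. Let $U(1^i0x)$ be the output of machine $i$ on input $x$, provided that the machine prints infinitely many tokens and visits finitely many input and work cells. Such a run repeats a configuration, so its output is eventually repeated, as observed in~\cite[Appendix A]{LD}.

\begin{lemma}
This architecture is universal with constant overhead.
\end{lemma}
\begin{proof}
Given a generator, take a machine $i$ that keeps a counter $t$ modulo $T(|x|)$ and prints $\gen(x,t)$ in each round. It uses finite memory, and the program $1^i0x$ has length $|x|+i+1$.
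\end{proof}

\begin{remark}
This machine uses polynomial memory and polynomial time per token. Universality therefore survives any cap on these resources that eventually exceeds every polynomial in the program length. It also survives self-delimiting encodings, which add $O(\log|x|)$ bits.
\end{remark}

\section{The Orchestration Technique}\label{app:orch}

\subsection{Incompressible Correlation: A Statement without Games}

We derive the main results from the following theorem. For $w:\Sigma\times S\to[-1,1]$, let
\[
V_\mu(w)=\max_j\ \max_{\phi:S_j\to\Sigma}\ \E_{a\sim\mu}\,w(\phi(a_j),a).
\]
This is the best payoff of an observer who sees one coordinate of $a$.

\begin{theorem}[Incompressible correlation]\label{thm:core}
Let $\mu\in\Delta(S)$ be rational and $\epsilon\in(0,1)$. There are constants $\gamma\in(0,1)$ and $B$, and generators $\gen_j$ with outputs in $S_j$, such that the following holds for all large $\ell$. There is a set $E_\ell$ of at least $2^{\ell+\ell^\gamma}$ scores, with keys $x_1(e),\dots,x_k(e)\in\{0,1\}^\ell$ for each $e\in E_\ell$, whose profiles $s^e=(\gen_j[x_j(e)])_j$ satisfy:
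\begin{enumerate}
\item Each $\fld(s^e)$ is within $\epsilon$ of $\mu$ in total variation.
\item For every $w:\Sigma\times S\to[-1,1]$ and every eventually repeated token sequence $Y$, there are fewer than $B$ scores $e$ for which the long-run average of $w(Y(t),s^e(t))$ exceeds $V_\mu(w)+\epsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:corr}]
First let $\mu$ be rational, fix $\epsilon$, and apply Theorem~\ref{thm:core}. Put $m=m(n)$ and $\ell=m-\lceil m^{\gamma/2}\rceil$. For large $n$, universality makes every $s^e$ feasible, and closeness gives $m_i\le m+m^{\gamma/2}$ for all $i$.

Define $w_i(y,a)=u_i(y,a_{-i})-u_i(a)$ for $y\in S_i$, and $w_i(y,a)=-1$ for other tokens. Then $V_\mu(w_i)=\max_j\rho_{ij}(\mu)\le\rho(\mu)$. Each deviation thus gains more than $\rho(\mu)+\epsilon$ against fewer than $B$ scores. By~\eqref{eq:count}, the number of scores with $\reg(s^e)>\rho(\mu)+\epsilon$ is at most
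\[
Bk\,|\Sigma|^{|\Sigma|}\,2^{m+m^{\gamma/2}+1}.
\]
This is a vanishing fraction of $|E_\ell|\ge2^{m+(1-o(1))m^\gamma}$. So for all large $n$, some feasible profile has regret at most $\rho(\mu)+\epsilon$ and folding within $\epsilon$ of $\mu$.

For general $\mu$, take rational $\mu_q\to\mu$ and $\epsilon_q\to0$. Let $q$ grow slowly enough with $n$, and use the continuity of $\rho$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:imitate}, every feasible profile has $\reg(s)\ge\rho(\fld(s))\ge\lambda(\G)$. So an equilibrium can exist only if $\lambda(\G)=0$, and by continuity every outcome lies in $\IP(\G)$. Theorem~\ref{thm:corr} shows that every element of $\IP(\G)$ is an outcome. Applied to a minimizer of $\rho$, it shows that the least regret tends to $\lambda(\G)$.
\end{proof}

The rest of this appendix proves Theorem~\ref{thm:core}. Cutting a graph of large girth by means of a mod-$2$ cover is an idea of Arzhantseva, Guentner and \v Spakula~\cite{AGS}, also used by Ostrovskii~\cite{Ost}. Compressing hypercube-like graphs with Reed--Muller codes comes from~\cite{Short,GVZ}. We combine these ideas with a Markov chain on the graph, and use the following result.

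\begin{theorem}[{\cite[Theorem 1]{BKSSZ}}]\label{thm:RM}
There is an absolute constant $\epsilon_1>0$ with the following property. Let $D<N$, and let $g:\F_2^N\to\F_2$ differ from every polynomial of degree at most $D$ on at least a fraction $\delta$ of the points. Then $g$ sums to $1$ over a uniformly random affine subspace of dimension $D+1$ with probability at least $\min\{2^D\delta,\epsilon_1\}$.
\end{theorem}

\subsection{Preparations}

Fix the constants
\[
M=\lceil32|\Sigma|/\epsilon^2\rceil,\qquad\kappa=\frac{\epsilon}{4k},\qquad R=\lceil8\kappa^{-1}\ln M\rceil,\qquad B=M^{R+1},
\]
and an integer $r\ge2R+2$ with $R2^{-r-1}\le\epsilon_1$ and $\kappa2^r\ge1$. The only growing parameter is an integer $d\ge r+2$, which we later choose in terms of $\ell$.

Our graphs are bipartite, with nodes called \emph{scores} and \emph{parts}. The starting graph $H_0$ is complete bipartite, with scores $\{0,1\}^d$ and parts $1,\dots,k$. Part $j$ and its edges have \emph{type} $j$.

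\begin{definition}[Lifts]
Label each edge $f=(e,v)$ of a graph $H$, where $e$ is the score, by an element $\sigma(f)$ of a finite group $\Gamma$. The \emph{lift} has a node $(v',g)$ for every node $v'$ of $H$ and every $g\in\Gamma$. Its edges join $(e,g)$ to $(v,\sigma(f)g)$. Types are inherited.
\end{definition}

The projection to $H$ is a bijection on the edges at each node. So walks lift uniquely from a given starting node, non-backtracking walks project to non-backtracking walks, and the girth does not decrease. In every iterated lift of $H_0$, each score has exactly one part of each type.

Call a family of such graphs \emph{explicit} if its nodes have distinct binary names of a common length $\poly(d)$, and one can decide in time $\poly(d)$ whether two strings name a score and an adjacent part. Construct in polynomial time a circuit of fan-in two for this test. Name each edge $(e,v)$ by the values of all inputs and gates of the circuit on $(e,v)$. These names lie in $\F_2^N$, where $d\le N\le\poly(d)$. They are exactly the common zeros of a list $\mathcal Q$ of polynomials of degree at most two, one for each gate and one for acceptance.

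\begin{definition}[Polynomial lifts]
For explicit $H$, let $Z$ be the space of linear functionals on the polynomial functions of degree at most $r$ on $\F_2^N$. For $f\in\F_2^N$, let $\delta_f\in Z$ be evaluation at $f$. The \emph{polynomial lift} $\Lambda H$ uses the additive group $Z$ and the labels $\delta_f$.
\end{definition}

A functional is stored by its values on at most $(N+1)^r$ monomials, so $\Lambda H$ is again explicit. We often \emph{isolate} a point: given $q+1$ distinct binary vectors, some product of at most $q$ affine functions equals $1$ on a chosen one and $0$ on the others.

\begin{lemma}\label{lem:girth}
The graph $H_1=\Lambda^{2R}H_0$ is explicit and has girth greater than $2R+1$.
\end{lemma}
\begin{proof}
It suffices to show that if $H$ has girth $g\le r+1$, then $\Lambda H$ has girth greater than $g$. A cycle of length $g$ in $\Lambda H$ projects to a closed non-backtracking walk of length $g$ in $H$. This walk contains a cycle, so it is one. Its $g$ distinct edges must satisfy $\sum\delta_f=0$. Evaluating on a polynomial that isolates one of them gives a contradiction.
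\end{proof}

\subsection{Dividing the Orchestra into Sections}

The next lemma partitions a polynomial lift at random so that neighbors usually stay together and distant nodes usually do not.

\begin{lemma}\label{lem:sections}
Let $H$ be explicit with girth greater than $R$. There is a random map $\sect$ from the nodes of $\Lambda H$ to binary strings of a common length, specified by $\poly(d)$ uniform bits and computable in time $\poly(d)$, such that:
\begin{enumerate}
\item Any two adjacent nodes get different values with probability at most $\kappa$.
\item Any two nodes at distance greater than $R$, possibly infinite, get the same value with probability at most $1/M$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a polynomial $p$ in a node name, let $\partial p(f)=p(e)+p(v)$, where $(e,v)$ are the input coordinates of $f\in\F_2^N$. The \emph{signature} of a node $(v,z)$ of $\Lambda H$ lists:
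\begin{itemize}
\item $z(pq)$, for all $q\in\mathcal Q$ and all monomials $p$ on $\F_2^N$ of degree at most $r-2$;
\item $z(\partial p)+p(v)$, for all monomials $p$ in a node name of degree at most $r$.
\end{itemize}
Crossing an edge $f$ adds $\delta_f$ to $z$. This leaves the first list unchanged because $q(f)=0$. It leaves the second unchanged because both terms change by $\partial p(f)$.

A \emph{test} is a product $P$ of $r$ independent uniformly random affine functions on $\F_2^N$. Draw $J=\lfloor\kappa2^r\rfloor\ge\kappa2^{r-1}$ independent tests. Let $\sect(v,z)$ consist of the signature and the bits $z(P_1),\dots,z(P_J)$. Since $\Pr[P(f)=1]=2^{-r}$, the first claim follows from a union bound.

For the second, take nodes $(v,z)$ and $(v',z')$ at distance greater than $R$. We may assume that their signatures agree. Put $\zeta=z+z'$. The evaluations span $Z$, since only the zero function vanishes at every point. Choose a smallest set $F\subseteq\F_2^N$ with $\zeta=\sum_{f\in F}\delta_f$.

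We claim that $|F|>R$. Suppose not. For $f\in F$, let $p$ isolate $f$ within $F$; it has degree at most $R-1\le r-2$. The first list gives $q(f)=\zeta(pq)=0$ for every $q\in\mathcal Q$. So $F$ consists of edges of $H$, and by the girth assumption it is a forest. The second list gives
\[
\sum_{f\in F}\partial p(f)=p(v)+p(v')\qquad\text{whenever }\deg p\le r.
\]
At most $2R+2$ nodes occur in this identity, and we may isolate each of them. Hence the nodes of odd degree in $F$ are exactly $v$ and $v'$ if $v\ne v'$, and there are none if $v=v'$. A forest with this property is a path from $v$ to $v'$, possibly empty. Its lift joins $(v,z)$ to $(v',z+\zeta)=(v',z')$ in at most $R$ steps. This contradiction proves the claim.

Let $h$ have degree at most $N-r-1$. For $\deg p\le r$, the product $hp$ has degree below $N$ and so sums to zero over $\F_2^N$. Thus the set on which $\mathbf 1_F$ differs from $h$ also represents $\zeta$, and it has more than $R$ points.

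The linear parts of the $r$ factors of a test are dependent with probability at most $2^{r-N}\le1/2$. Given that they are independent, $\{P=1\}$ is a uniformly random affine subspace of dimension $N-r$, and $\zeta(P)$ is the sum of $\mathbf 1_F$ over it. Theorem~\ref{thm:RM} with $D=N-r-1$ and $\delta=R2^{-N}$ gives
\[
\Pr[\zeta(P)=1]\ge\tfrac12\min\{R2^{-r-1},\epsilon_1\}=R2^{-r-2}.
\]
So $\zeta$ vanishes on all $J$ tests with probability at most $\exp(-\kappa R/8)\le1/M$.
\end{proof}

\subsection{Writing the Scores}

As $\mu$ is rational, there are a finite set $\Omega$ of \emph{states} and a map $\alpha=(\alpha_1,\dots,\alpha_k):\Omega\to S$ sending the uniform distribution to $\mu$. Let $\Pi$ be the group of permutations of $\Omega$, and let $\Pi_j$ be the subgroup that preserves $\alpha_j$. A uniform element of $\Pi_j$, or its inverse, sends a given state to a uniform state with the same value of $\alpha_j$.

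\paragraph{Colorings.}
Put $K=4R^2M$, and let $N_1$ be the length of the edge names of $H_1$. Take the least prime $p\ge KN_1$. Read an edge name $f$ as a polynomial over $\Z_p$ with coefficients $0$ and $1$. For $a,b'\in\Z_p$ and $b\in\Z_p\setminus\{0\}$, color it by
\[
c(f)=\bigl((b\,f(a)+b')\bmod p\bigr)\bmod K.
\]
For random $(a,b,b')$, two distinct edges have the same value at $a$ with probability at most $N_1/p\le1/K$. Distinct values get the same color with probability at most $1/K$~\cite{CW}. So any set of at most $2R$ edges gets distinct colors, except with probability $2R^2\cdot2/K=1/M$.

\paragraph{The library.}
Let $\Theta$ be the set of all pairs $\theta=(c,\tau)$, where $c$ is a coloring, indexed by $(a,b,b')$, and $\tau$ is a table with an entry $\tau(j,l)\in\Pi_j$ for every type $j$ and color $l$. Then $|\Theta|\le\poly(d)$. For an edge $f$ of $H_1$ of type $j$, put $\sigma_\theta(f)=\tau(j,c(f))$. Let $H_2$ be the lift of $H_1$ with group $\Pi^\Theta$ and labels $(\sigma_\theta(f))_{\theta\in\Theta}$. It is explicit. Let $H_3=\Lambda H_2$.

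A node of $H_3$ is a node of $H_0$ together with an element of $\Phi$, the Cartesian product of all the groups used. For some integer constant $C\ge1$, we have $|\Phi|\le2^{d^C}$. Set $\gamma=1/(2C)$ and $d=\lceil\ell^\gamma\rceil+1$. Then $|\Phi|\le2^\ell$ for large $\ell$. The \emph{library} $L$ is the disjoint union of $\lfloor2^\ell/|\Phi|\rfloor$ copies of $H_3$.

The library has between $2^{\ell-1}$ and $2^\ell$ parts of each type. Number them by $\ell$-bit keys, using mixed-radix notation for the copy number and the element of $\Phi$. Let $E_\ell$ be the set of scores of $L$, and let $x_j(e)$ be the key of the type-$j$ part of $e$. Then
\[
|E_\ell|\ge2^d\,2^{\ell-1}\ge2^{\ell+\ell^\gamma}.
\]
Apply Lemma~\ref{lem:sections} to $H_2$, and append the copy number to $\sect$. Both conclusions then hold in $L$. We call $\sect(v)$ the \emph{section} of $v$.

\paragraph{Variations.}
A \emph{variation} is a pair $\xi=(\theta,\omega)$ in $\Xi=\Theta\times\Omega$. Each node $v$ of $L$ has a coordinate $(\pi_\theta)_{\theta\in\Theta}\in\Pi^\Theta$. Its state in the variation $\xi$ is $\omega_v(\xi)=\pi_\theta(\omega)$. For uniform $\xi$, this state is uniform and independent of $\theta$. If an edge $(e,v)$ of type $j$ lies over the edge $f$ of $H_1$, then
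\begin{equation}\label{eq:step}
\omega_v(\xi)=\sigma_\theta(f)\bigl(\omega_e(\xi)\bigr),\qquad\text{and hence}\qquad\alpha_j(\omega_v(\xi))=\alpha_j(\omega_e(\xi)).
\end{equation}

\paragraph{The generators.}
Identify $\Xi$ with $\Z_{|\Xi|}$. A \emph{seed} consists of the bits specifying $\sect$, an element $\beta_0\in\Z_{|\Xi|}$, and an element $\beta_l\in\Z_{|\Xi|}$ for each bit position $l$ of a section. It assigns to each node $v$ the variation
\[
\xi_v=\beta_0+\sum_l\sect(v)_l\,\beta_l.
\]
For a uniform seed, conditionally on $\sect$, each $\xi_v$ is uniform. Two nodes in the same section get the same variation. Two nodes in different sections get independent variations, because the difference of their sections has an entry $\pm1$.

Let $T(\ell)$ be the number of seeds, and let round $t$ use seed number $t\bmod T(\ell)$. On the key of a part $v$ of type $j$, the generator $\gen_j$ outputs $\alpha_j(\omega_v(\xi_v))$. On unused keys, and for small $\ell$, it outputs a fixed action. All steps take time $\poly(\ell)$.

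For a score $e$, define the \emph{ideal chord} $a^e(t)=\alpha(\omega_e(\xi_e))$. It has law $\mu$ under a uniform seed. By~\eqref{eq:step}, $s^e(t)=a^e(t)$ whenever all $k$ parts of $e$ are in the section of $e$. Lemma~\ref{lem:sections} gives
\begin{equation}\label{eq:ideal}
\Pr[s^e(t)\ne a^e(t)]\le k\kappa=\epsilon/4.
\end{equation}
This proves the first claim of Theorem~\ref{thm:core}.

\subsection{One Deviation Fits Few Scores}

\begin{lemma}\label{lem:star}
Every set of $B$ scores of $L$ contains $M$ scores that satisfy one of the following:
\begin{enumerate}
\item They are pairwise at distance greater than $R$.
\item They are the ends of paths of lengths between $1$ and $R$ that start at a common node $o$ and are otherwise disjoint.
\end{enumerate}
\end{lemma}
\begin{proof}
Take a maximal subset with pairwise distances greater than $R$. If it has fewer than $M$ elements, some ball of radius $R$ contains more than $M^R$ of the given scores. The ball induces a tree, since the girth exceeds $2R+1$. Root it at its center and keep only the paths to the given scores. If every remaining node had at most $M-1$ children, there would be at most $\sum_{l=0}^R(M-1)^l\le M^R$ nodes. So some node $o$ has at least $M$ children. Choose one given score in each of $M$ of their subtrees.
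\end{proof}

Fix $w:\Sigma\times S\to[-1,1]$, and write $w_y(\omega)=w(y,\alpha(\omega))$.

\begin{lemma}\label{lem:orth}
For $M$ scores as in Lemma~\ref{lem:star}, there are functions $\psi_e:\Sigma\times\Xi\to[-1,1]$ with the following properties, where $h_e(y,\xi)=w_y(\omega_e(\xi))-\psi_e(y,\xi)$.
\begin{enumerate}
\item For uniform $\xi$, we have $\E\max_y\psi_e(y,\xi)\le V_\mu(w)$.
\item For a uniform seed, every $y$, and $e\ne e'$, we have $\bigl|\E[h_e(y,\xi_e)\,h_{e'}(y,\xi_{e'})]\bigr|\le4/M$.
\end{enumerate}
\end{lemma}

\begin{proof}
Note that $|h_e|\le2$. In the first case of Lemma~\ref{lem:star}, take $\psi_e(y,\xi)=\E_\mu w(y,a)$. The first property holds because constant maps $\phi$ are allowed in $V_\mu(w)$. Each $h_e(y,\cdot)$ has mean zero, so the conditional expectation of the product vanishes whenever $e$ and $e'$ are in different sections. They share a section with probability at most $1/M$. This gives the second property.

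In the second case, let $\mathsf E_j$ denote conditional expectation given $\alpha_j$, for the uniform distribution on $\Omega$. If the path from $o$ to $e$ has edge types $j_1,\dots,j_q$, set
\[
\psi_e(y,\xi)=(\mathsf E_{j_1}\cdots\mathsf E_{j_q}w_y)\bigl(\omega_o(\xi)\bigr).
\]
The operators $\mathsf E_j$ are averages that preserve the uniform distribution, and $\omega_o(\xi)$ is uniform. Therefore
\[
\E\max_y\psi_e(y,\xi)\le\E_\omega\max_y(\mathsf E_{j_q}w_y)(\omega)=\max_{\phi:S_{j_q}\to\Sigma}\E_\mu w(\phi(a_{j_q}),a)\le V_\mu(w).
\]

Now take $e\ne e'$ and a single uniform variation $\xi=((c,\tau),\omega)$. The paths from $o$ to $e$ and to $e'$ together form a path of length at most $2R$. It projects to a non-backtracking walk in $H_1$, whose edges are distinct by Lemma~\ref{lem:girth}. Condition on a coloring $c$ that gives these edges distinct colors; the other colorings have total probability at most $1/M$.

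The permutations $\sigma_\theta(f)$ on these edges are then distinct entries of $\tau$. They are independent, each is uniform in the group $\Pi_j$ of its type, and they are independent of $\omega_o(\xi)$. By~\eqref{eq:step}, given $\omega_o(\xi)$ the states along the two paths form two independent Markov chains, and an edge of type $j$ has transition operator $\mathsf E_j$. So, given $\omega_o(\xi)$, the variables $h_e(y,\xi)$ and $h_{e'}(y,\xi)$ are independent with mean zero. Accounting for the excluded colorings,
\[
\bigl|\E[h_e(y,\xi)\,h_{e'}(y,\xi)]\bigr|\le4/M,\qquad\bigl|\E\,h_e(y,\xi)\bigr|\le2/M,\qquad\bigl|\E\,h_{e'}(y,\xi)\bigr|\le2/M.
\]
Conditionally on $\sect$, the variations $\xi_e$ and $\xi_{e'}$ are uniform and either equal or independent. The conditional expectation of the product is at most $4/M$ in absolute value either way.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:core}]
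It remains to prove the second claim. Fix $Y$. Choose $t$ uniformly from a block of rounds that starts after the prefix of $Y$ and whose length is a common multiple of $T(\ell)$ and the period of $Y$. Expectations over $t$ are then long-run averages, and the seed is uniform. The token $Y(t)$ may depend on the seed in any way.

Take any $B$ scores, and select $M$ of them by Lemma~\ref{lem:star}. Let $\bar h(y)=\frac1M\sum_eh_e(y,\xi_e)$. The diagonal terms contribute at most $4/M$ to $\E\,\bar h(y)^2$, and by Lemma~\ref{lem:orth} so do the others. Hence
\begin{align*}
\frac1M\sum_e\E\,w(Y(t),a^e(t))
&=\frac1M\sum_e\E\,\psi_e(Y(t),\xi_e)+\E\,\bar h(Y(t))\\
&\le V_\mu(w)+\Bigl(\sum_{y\in\Sigma}\E\,\bar h(y)^2\Bigr)^{1/2}\\
&\le V_\mu(w)+\sqrt{8|\Sigma|/M}\ \le\ V_\mu(w)+\epsilon/2.
\end{align*}
By~\eqref{eq:ideal}, replacing $a^e$ by $s^e$ changes each expectation by at most $\epsilon/2$. So among any $B$ scores, at least one satisfies $\E\,w(Y(t),s^e(t))\le V_\mu(w)+\epsilon$. Fewer than $B$ scores can therefore violate this bound.
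\end{proof}

\end{document}
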